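# Limits to the satisfaction of linear temporal logic specifications through hybrid output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear temporal logic formulae hybrid output feedback can enforce robustly on a linear plant, when every visit to a region of interest counts and the unmeasured initial state is arbitrary. The plant is minimal and square, with unconstrained inputs, at least two outputs and no zero at the origin. The regions are open, bounded and convex, with disjoint closures. Controllers satisfy the hybrid basic conditions and a non-Zeno condition. Every such controller can be forced to trace, arbitrarily closely, each curve of an explicit space of polynomials, and we prove that this is the only obstruction. For spherical regions and a given Büchi automaton, global realizability is then decidable in polynomial time if the output determines the state, and is PSPACE-complete for every other fixed rational plant in the class. In the latter case, exponentially many observations between accepting states can be unavoidable.

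## I. Introduction

Linear temporal logic (LTL) can prescribe the order in which a plant visits regions of its output space. Bisoffi and Dimarogonas [1] combine the Büchi automaton (BA) of a formula with an observer-based controller in the hybrid framework of [2]. Their recurrence guarantee holds from every plant state. The design cost is polynomial in the plant dimension and in the BA, and an accepting state recurs within as many jumps as the BA has states.

That scheme ignores regions crossed on the way to the current target. To satisfy the formula when these crossings count, [1] assumes an additional low-level controller for obstacle avoidance. We ask whether this assumption can be removed while keeping the three properties above.

The closest avoidance result known to us is [3], which treats convex obstacles and a class of minimum-phase linear plants with output feedback. It ties the initial distance from the obstacles to the size of the unmeasured initial state. Abstraction-based output feedback [4] is sound and relatively complete for systems with finitely many inputs and outputs, but need not terminate. Funnel control [5] enforces output constraints without a bound on the internal state, using a singular gain that the hybrid basic conditions exclude. None of these works characterizes what well-posed controllers can enforce globally.

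Our main contribution is such a characterization, for the plants, regions and controllers of Section II (Propositions 1 and 2). It shows that the assumed low-level controller does not exist in this class in general. Our second contribution is a pair of lower bounds, valid as soon as one state component is unmeasured. Realizability is PSPACE-complete (Proposition 3), and the recurrence time, counted in observations, can be exponential in the number of BA states (Proposition 4). The recurrence results of [1] are not contradicted.

Several ideas come from elsewhere. The transients we use are akin to peaking [6]. Our polynomial space is a vector-valued instance of the limit at the origin of a function space [7], and the steering argument starts from classical inversion [8]. The hardness proof adapts the idea behind automata intersection [9] and planning without observations [10], where one word must serve several indistinguishable cases. Here those cases arise from a fixed, observable linear plant.

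Section II gives the setting and Section III the obstruction. Section IV contains the characterization and the lower bounds, and Section V treats the robots of [1]. Proofs are collected in the appendix.

*Notation:* $\mathbb B(y,r)$ is the closed Euclidean ball, and $\mathbb I_S$ is the indicator function of $S$. For a curve $\gamma$, $\|\gamma\|:=\max_{s\in[0,1]}|\gamma(s)|$. All curves are continuous. The LTL operators always, eventually, next and until are $\square$, $\lozenge$, $\bigcirc$ and $\mathsf U$.

## II. Preliminaries

The plant has state $\xi\in\mathbb R^\nu$, output $y\in\mathbb R^p$, measurement $z$, input disturbance $d$ and noise $n$:
$$\dot\xi=A\xi+B(u+d),\qquad y=C\xi,\qquad z=y+n.\tag{1}$$
The next two assumptions hold throughout. The first is [1, Assumption 4] with $p\ge2$.

**Assumption 1.** There are $p\ge2$ inputs and $p$ outputs, $\left[\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right]$ is invertible, $(A,B)$ is controllable and $(A,C)$ is observable.

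**Assumption 2.** The regions $Y_o\subset\mathbb R^p$, indexed by a finite set $O$ with $|O|\ge2$, are nonempty, open, bounded and convex. Their pairwise distances are at least $g>0$.

The *word* $\mathrm{wd}(\gamma)$ of a curve lists the regions it visits, in order, with consecutive repetitions merged. A word without consecutive repetitions is *reduced*, and $v*w$ denotes concatenation followed by merging. The specification is the language $L\subset O^\omega$ of a BA with states $S$ and accepting states $S_{\rm f}$.

A controller has a state $\eta$ of any finite dimension, a designated initial state $\eta_0$, and dynamics
$$\dot\eta\in F(\eta,z),\ \ (\eta,z)\in C_K;\qquad \eta^+\in G(\eta,z),\ \ (\eta,z)\in D_K;\qquad u=\kappa(\eta,z).\tag{2}$$
Solutions are understood as in [2], and jumps leave $\xi$ unchanged. A solution with $n=d=0$ is *unperturbed*.

**Definition 1.** Controller (2) is *admissible* if:

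1. $C_K$ and $D_K$ are closed; on these sets, $F$ and $G$ are locally bounded with closed graphs and nonempty values; $F$ has convex values; and $\kappa$ is continuous;
2. there is no infinite sequence $(\eta_j,z_j)\in D_K$ with $\eta_{j+1}\in G(\eta_j,z_j)$ and $z_j$ convergent.

Item 1 consists of the hybrid basic conditions. Item 2 prevents vanishing measurement errors from keeping the controller jumping forever at one instant. It holds for controllers without jumps or with a dwell-time timer. It also holds for the controller of [1], provided its logic cannot repeat one observation forever.

The next definition uses a margin in the spirit of [11]. Let $Y_{\rm in}\subset\mathbb R^p$ be a nonempty set of initial outputs.

**Definition 2.** A controller *enforces* $L$ from $Y_{\rm in}$ with *tolerance* $\varepsilon_0\ge0$ and *margin* $\rho\ge0$ if the following holds for all $\xi(0)$ with $C\xi(0)\in Y_{\rm in}$ and all measurable $n(t),d(t)$ bounded by $\varepsilon_0$. Solutions exist, each maximal solution is defined for all $t\ge0$, and every curve uniformly within $\rho$ of its output has its word in $L$.

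$L$ is *realizable* from $Y_{\rm in}$ if an admissible controller enforces it with positive tolerance and margin. It is *globally realizable* if this holds with $Y_{\rm in}=\mathbb R^p$.

## III. Output curves that no admissible controller can prevent

Let $K_0:=\mathbb R^\nu$, $K_{k+1}:=K_k\cap\ker CA^k$ and $W_k:=CA^kK_k$. Define
$$\mathcal P:=\Big\{s\mapsto\sum_{k=0}^{\nu-1}s^ka_k\ :\ a_k\in W_k\Big\}.\tag{3}$$
Since $C$ is onto, $\mathcal P$ contains all constants, and it contains nothing else if $\nu=p$. If $\nu>p$, then $W_1\ne\{0\}$, since otherwise $\ker C$ would be a nonzero unobservable subspace. The next lemma identifies $\mathcal P$ with the free responses on a short time scale.

**Lemma 1.** There are $c\ge1$, $h_0\in(0,\frac12)$ and linear bijections $\Lambda_h:\mathcal P\to\mathbb R^\nu$, $0<h\le h_0$, such that $C\Lambda_h\pi=\pi(0)$ and, for all $\pi\in\mathcal P$ and $\xi\in\mathbb R^\nu$,
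$$\max_{s\in[0,2]}|Ce^{Ahs}\Lambda_h\pi-\pi(s)|\le ch\|\pi\|,\tag{4a}$$
$$\max\Big\{\|\Lambda_h^{-1}\xi\|,\ \max_{t\in[0,2h]}|Ce^{At}\xi|\Big\}\le\frac ch\int_0^h|Ce^{At}\xi|\,dt.\tag{4b}$$

Feedback cannot suppress these responses, even though Definition 1 bounds neither the gains nor the jump rate globally.

**Proposition 1.** For each admissible controller and each $\pi\in\mathcal P$, there is $M$ such that, for all small $h$, every unperturbed solution from $(\Lambda_h\pi,\eta_0)$ satisfies
$$|u|\le M,\qquad |y(t)-\pi(t/h)|\le Mh$$
on the part of its domain where $t\le h$.

Suppose, for instance, that the initial output $y_0$ is known exactly. No admissible controller can guarantee avoidance of a region that meets $y_0+W_1$, however distant that region is.

## IV. Realizable specifications and lower bounds

### A. Characterization of realizability

For $\pi\in\mathcal P$ and $\delta>0$, collect the words of the nearby curves on $[0,1]$:
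$$U_\delta(\pi):=\{\mathrm{wd}(\gamma):\|\gamma-\pi\|\le\delta\}.\tag{5}$$
A *common continuation* of a set $U$ of finite words is a reduced infinite word $w$ such that $v*w\in L$ for all $v\in U$.

**Proposition 2.** The following are equivalent.

(i) An admissible controller enforces $L$ from $Y_{\rm in}$ with zero tolerance and positive margin.

(ii) There is $\delta>0$ such that $U_\delta(\pi)$ has a common continuation for each $\pi\in\mathcal P$ with $\pi(0)\in Y_{\rm in}$.

(iii) $L$ is realizable from $Y_{\rm in}$ by a controller under which every solution is bounded and $\xi(t)$ lies in a fixed compact set for $t\ge2$.

No minimum-phase assumption is needed. The controller in (iii) first listens, for a time that shrinks as the measured output grows. It then moves the output away from the regions and finally generates a common continuation. This is an existence result: the controller starts at $\eta_0$ and selects from a countable library of inputs, which can be large.

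*Remark 1:* If $\xi(0)$ lies in a known bounded set, the same construction needs (ii) only for constant $\pi$. If, in addition, $y(0)$ is a known point outside the closures of the regions, every $L$ containing a reduced word can be enforced. The obstruction is thus specific to guarantees that are global in the unmeasured state. △

### B. Complexity and recurrence time

**Proposition 3.** Fix a plant with rational matrices. Given a BA and regions that are Euclidean balls with rational centers and radii, deciding global realizability

- takes polynomial time if $\nu=p$;
- is PSPACE-complete if $\nu>p$.

Hardness holds for unit balls with collinear centers, even if the BA is supplied together with an equivalent LTL formula.

The BA is part of the input, so this cost is separate from that of translating LTL. Unless P = PSPACE, no method that decides global realizability can keep the polynomial cost of [1, Remark 2]. The next bound is unconditional.

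**Proposition 4.** Let $\nu>p$. For each $N\ge1$, there are $2N+1$ unit balls and a globally realizable LTL formula of size $O(N^2)$, with a BA of $4N+5$ states, such that the following holds. Every admissible controller enforcing the formula from $\mathbb R^p$ with positive margin has an unperturbed solution along whose word, in any run, successive visits to $S_{\rm f}$ are eventually at least $2^N$ observations apart.

The certificate in [1, Lemma 6] gives a nonnegative sequence $V_k$ along the run $s_k$ with
$$V_{k+1}-V_k\le-1+\mu\,\mathbb I_{S_{\rm f}}(s_k)\tag{6}$$
and $\mu\le|S|$. Summing (6) along the solution in Proposition 4 shows that any such certificate needs $\mu\ge2^{(|S|-5)/4}$, whatever variables $V$ depends on.

*Remark 2:* The hard instances contain a line tangent to many regions. We make no hardness claim for regions in general position. △

## V. Example

The example of [1] has four planar robots with measured positions. With the disturbance in (1), it reads
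$$\ddot y=-\dot y+u+d,\tag{7}$$
where $p=8$. Here $W_0=W_1=\mathbb R^p$, so $\mathcal P$ consists of all segments. The formula is
$$\square\lozenge o_2\ \wedge\ \square(o_2\Rightarrow\bigcirc o_3)\ \wedge\ (\square\lozenge o_2\Rightarrow\square\lozenge o_1),\tag{8}$$
where $o_1,o_2,o_3$ stand for charging, pick-up and delivery.

**Lemma 2.** For (7), formula (8) is globally realizable if and only if $Y_{o_3}$ meets every segment from $\overline{Y_{o_2}}$ to $\overline{Y_{o_1}}$.

The delivery region must therefore block every line of sight between the other two. A single robot also shows that the lower bounds do not depend on asking for a margin.

**Proposition 5.** For (7) with $p=2$, the hardness in Proposition 3 and the bound in Proposition 4 also hold for enforcement with positive tolerance and zero margin.

## VI. Conclusions

Under Assumptions 1 and 2, robust realizability by admissible output feedback depends on the plant only through the space $\mathcal P$. One unmeasured state component puts lines into this space. Global avoidance can then be impossible, realizability is PSPACE-complete, and the constant in a recurrence certificate can be exponential. An efficient extension of [1] that counts every visit must therefore restrict the problem, for example by bounding the initial state, or leave the admissible class.

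## Appendix

**Proof of Lemma 1.** Choose linear maps $R_k:W_k\to K_k$ with $CA^kR_ka=k!\,a$, and set $\Lambda_h\pi:=\sum_kh^{-k}R_ka_k$. This is a bijection because $K_k=R_kW_k\oplus K_{k+1}$ and $K_\nu=\{0\}$. Also, $C\Lambda_h\pi=a_0$. Taylor's formula gives $Ce^{At}R_ka=t^ka+O(t^{k+1}|a|)$, and (4a) follows from the equivalence of norms on $\mathcal P$.

Let $\pi=\Lambda_h^{-1}\xi$. By (4a), the mean of $|Ce^{At}\xi|$ on $[0,h]$ is at least $\int_0^1|\pi|-ch\|\pi\|$. For small $h$, this is at least a fixed positive multiple of $\|\pi\|$. Again by (4a), the maximum on $[0,2h]$ is at most a fixed multiple of $\|\pi\|$. Enlarging $c$ gives (4b). □

**Proof of Proposition 1.** As long as $u$ is uniformly bounded, (4a) and variation of constants give $y(t)=\pi(t/h)+O(h)$. Since $\kappa$ is continuous, it suffices to bound $(\eta,y)$ uniformly for $t\le h$ and small $h$.

Suppose instead that there are $h_i\to0$ and solutions, truncated to $t\le h_i$, on which $\sup|(\eta,y)|\to\infty$. We show by induction on $j$, along nested subsequences, that these solutions make $j$ jumps, that $(\eta,y)$ is uniformly bounded through the $j$th jump, and that the value of $\eta$ after it converges to some $\eta_j$. This is trivial for $j=0$.

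Assume it for $j$, and let $Q:=\mathbb B(\eta_j,1)\times\mathbb B(0,\|\pi\|+1)$. Both $F$ and $\kappa$ are bounded on $Q\cap C_K$. While the next flow stays in $Q$, $\eta$ moves by $O(h_i)$ and $y(t)=\pi(t/h_i)+O(h_i)$. For large $i$, this flow starts in the interior of $Q$ and hence cannot leave it. Unboundedness then requires another jump, at a time $t_i\le h_i$.

By local boundedness of $G$, we can pass to a subsequence on which $t_i/h_i\to s_j$ and the state after this jump converges to some $\eta_{j+1}$. This completes the induction. Closedness gives
$$(\eta_j,\pi(s_j))\in D_K,\qquad\eta_{j+1}\in G(\eta_j,\pi(s_j)).$$
The numbers $s_j\in[0,1]$ are nondecreasing, so $\pi(s_j)$ converges. This contradicts Definition 1. □

The proof of Proposition 2 uses two more lemmas.

**Lemma 3.** Let $\|\gamma-\pi\|\le r$ with $r>0$, and let $\lambda$ be a path in $\mathbb B(\pi(1),r)$ starting at $\gamma(1)$. Then $\gamma$ followed by $\lambda$ has a parametrization on $[0,1]$ within $2r$ of $\pi$.

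*Proof.* Run $\gamma$ on $[0,1-\theta]$ and $\lambda$ on $[1-\theta,1]$. Uniform continuity of $\pi$ gives the bound for small $\theta$. □

**Lemma 4.** Let $T,\sigma,R>0$ and $\xi,\xi'\in\mathbb R^\nu$. From the state $\xi$, each of the following can be achieved by a continuous input on $[0,T]$ that vanishes near both endpoints.

(a) The output stays closer than $\sigma$ to a given curve $\gamma$ with $\gamma(0)=C\xi$.

(b) Provided $|C\xi|,|C\xi'|>R$, the output satisfies $|y|>R$ throughout, and the final state is closer than $\sigma$ to $\xi'$.

*Proof.* Both properties are open in the $L^1$ norm of the input, so the conditions on its shape follow by density.

By Assumption 1, the transfer matrix has a rational inverse. Write it as a polynomial $Q$ plus a strictly proper part with impulse response $H$. For smooth $f$ vanishing near $0$, the input
$$u_f(t):=Q(d/dt)f(t)+\int_0^tH(t-s)f(s)\,ds$$
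has zero-state response $f$. Such functions approximate $\gamma(t)-Ce^{At}\xi$ uniformly, which proves (a).

For (b), use controllability to steer $\xi$ to $\xi'$, with output $y_1$. Let $f$ be smooth with compact support in $(0,T)$. By integration by parts and Fubini's theorem, adding $u_f$ changes the final state by $\int_0^TZ(t)f(t)\,dt$, for a fixed continuous matrix $Z$. By uniform approximation, it suffices to find a continuous $f$, zero at both endpoints, with $|y_1+f|>R$ and with this integral small.

Take $R'>R+\max|y_1|$, and let $f(t)=R'(\cos\omega t,\sin\omega t,0,\dots,0)$ on $[\theta,T-\theta]$. The shell $\{R<|y|\le2R'\}$ is path connected because $p\ge2$. So $f$ extends to $[0,T]$, with zero end values, in such a way that $y_1+f$ stays in this shell. The end intervals contribute $O(\theta)$ to the integral, uniformly in $\omega$. The rest tends to zero as $\omega\to\infty$, by the Riemann–Lebesgue lemma. □

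**Proof of Proposition 2.** Clearly (iii) implies (i).

*(i) implies (ii).* Let $\rho$ be the margin and $\delta:=\min\{\rho,g\}/3$. Fix $\pi$ with $\pi(0)\in Y_{\rm in}$. Proposition 1 gives $h$ and an unperturbed maximal solution with $\|y(h\,\cdot)-\pi\|\le\delta$. The ball $\mathbb B(\pi(1),\delta)$ meets at most one region. Let $o_*$ be its letter, or the empty word if there is none.

Given $\gamma$ with $\|\gamma-\pi\|\le\delta$, join $\gamma(1)$ to $y(h)$ inside this ball, visiting that region if it exists, and then follow $y$. By Lemma 3, the result can be parametrized within $3\delta$ of $y$. Its word is $\mathrm{wd}(\gamma)*w$, where
$$w:=o_**\mathrm{wd}(y|_{[h,\infty)}).\tag{9}$$
Hence $w$ is a common continuation of $U_\delta(\pi)$.

*(ii) implies (iii): constants.* Shrink $\delta$ so that $\delta<\min\{g,1\}$ and each $Y_o$ contains a ball $\mathbb B(y_o,\delta)$. Set $\vartheta:=\delta/6$. Choose

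- $R$ such that all regions lie in $\mathbb B(0,R-1)$;
- $\xi_*$ such that $|C\xi|\ge R+2$ on $\mathbb B(\xi_*,1)$;
- $\alpha\in(0,h_0]$ such that $3c^2\alpha\le\vartheta/2$;
- $\varepsilon>0$ such that $(4c+2)\varepsilon\le\vartheta/2$, to be reduced once more below.

The closed $\vartheta$-neighborhoods of the regions are disjoint, compact and convex. Since $p\ge2$, the complement of any union of them is path connected: a path can detour along the boundaries of slightly larger convex bodies.

The set of continuations of a finite word $v$ is $\omega$-regular. It depends only on the last letter of $v$ and the set of BA states reached by $v$. So there are finitely many sets of common continuations, and each nonempty one contains an ultimately periodic word. Let $\Omega$ consist of one such word from each set, together with all their suffixes. Then $\Omega$ is finite.

On $[k,k+1]$, let $\bar\xi$ be the response from $\xi(k)$ to the applied input with $d=0$, and let $\bar y:=C\bar\xi$. Take the tolerance so small that $|\xi-\bar\xi|\le\varepsilon$, $|y-\bar y|\le\varepsilon/2$ and $|z-\bar y|\le\varepsilon$. To obtain margin $\varepsilon/2$, it suffices to consider curves within $\varepsilon$ of $\bar y$ on each such interval.

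*Estimator.* The controller states $\tau,x,m$ restart from zero at each integer time $k$ and obey
$$\dot\tau=1,\qquad\dot x=Ax+Bu,\qquad\dot m=e^{A^T\tau}C^T(z-Cx).$$
Let $\Gamma(\tau)$ be the observability Gramian on $[0,\tau]$. For $\tau>0$, $\hat\xi:=\Gamma(\tau)^{-1}m$ is the least-squares estimate of $\xi(k)$. The function $Ce^{At}(\hat\xi-\xi(k))$ is an orthogonal projection of the error $z-\bar y$ in $L^2[0,\tau]$, so
$$(\hat\xi-\xi(k))^T\Gamma(\tau)(\hat\xi-\xi(k))\le\varepsilon^2\tau.\tag{10}$$
At $\tau=1$, the vector $\hat x:=x+e^A\hat\xi$ is therefore within $c_1\varepsilon$ of $\xi(k+1)$, where $c_1$ depends only on the plant.

*Inputs that generate one letter.* Let $X:=\{x_0:|Cx_0|\ge R+1\}$. For $x_0\in X$ and $o\in O$, take a path from $Cx_0$ through $y_o$ to a point of norm $R+1$, avoiding the closed $\vartheta$-neighborhoods of the other regions. Starting at $x_0$, track it within $\vartheta/2$ on $[0,\frac12]$ by Lemma 4(a). On $[\frac12,1]$, reach $\mathbb B(\xi_*,\frac14)$ with $|y|>R$ by Lemma 4(b). Every curve within $\vartheta/2$ of the resulting output has word $o$.

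By linearity, we can reduce $\varepsilon$, independently of $x_0$, so that the following holds. If this input is applied from $\xi(k)\in\mathbb B(x_0,2c_1\varepsilon)$, then every curve within $\varepsilon$ of $\bar y$ has word $o$, and $\xi(k+1)\in\mathbb B(\xi_*,1)$. Require also $|C|c_1\varepsilon\le1$, so that $|y(k)|\ge R+2$ implies $\hat x\in X$ at time $k$. Fix a locally finite cover of $X$ by balls $\mathbb B(x_0,c_1\varepsilon)$ with $x_0\in X$.

*Listening.* Initially $u=0$, and two more states evolve from zero by
$$\dot q_1=1+|z|,\qquad\dot q_2=(1+|z|)^2.$$
Listening ends when $q_1=\alpha$, at a time $h$. Write $\hat\xi=\Gamma(h)^{-1}m$ and $\hat y(t):=Ce^{At}\hat\xi$. Then
$$0<h\le\alpha,\qquad hq_2\ge\alpha^2,\qquad\int_0^h|\hat y|\le3\alpha,\qquad\mathrm{dist}(C\hat\xi,Y_{\rm in})\le c\varepsilon.\tag{11}$$
The second inequality is Cauchy–Schwarz. By (10), the mean of $|\hat y-\bar y|$ on $[0,h]$ is at most $\varepsilon$. This gives the third inequality and, with (4b), the fourth.

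Let $E$ be the set of all $(h,q_2,m)$ satisfying (11). It is closed, because the second inequality excludes limit points with $h=0$.

*Escape.* Fix a point of $E$. By (4) and (11), the polynomial $\hat\pi:=\Lambda_h^{-1}\hat\xi$ satisfies
$$\|\hat y(h\,\cdot)-\hat\pi\|\le3c^2\alpha\le\vartheta/2.\tag{12}$$
Adding a constant of norm at most $2c\varepsilon$ gives $\pi\in\mathcal P$ with $\pi(0)\in Y_{\rm in}$. Let $w\in\Omega$ be a common continuation of $U_\delta(\pi)$.

Let $\Xi:=\{\xi:(\xi-\hat\xi)^T\Gamma(h)(\xi-\hat\xi)\le4\varepsilon^2h\}$. For $\xi\in\Xi$, the error $|Ce^{At}\xi-\hat y(t)|$ is at most $2c\varepsilon$ on $[0,2h]$, by (4b). By compactness, it is at most some $\Delta$ on $[0,1]$.

At most one region, $Y_{o_*}$, is within distance $\vartheta$ of $\hat y(h)$. Choose a path $\gamma$ on $[h,1]$ that starts at $\hat y(h)$, avoids the closed $\vartheta$-neighborhoods of the other regions, and is constant of norm $R+\Delta+3$ on $[2h,1]$. Lemma 4(a) gives a continuous input on $[0,1]$, zero on $[0,h']$ for some $h'>h$, whose output from $\hat\xi$ is within $\varepsilon$ of $\gamma$ on $[h,1]$.

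Apply this input from any $\xi(0)\in\Xi$, and let $y'$ be a curve within $\varepsilon$ of $\bar y$. Then:

- $\|y'(h\,\cdot)-\pi\|\le\vartheta/2+(4c+1)\varepsilon\le\vartheta$;
- $|y'-\gamma|\le(2c+2)\varepsilon\le\vartheta$ on $[h,2h]$;
- $|y'|\ge R+2$ on $[2h,1]$.

So the word of $y'$ on $[0,1]$ is $v$ or $v*o_*$, with $v\in U_\vartheta(\pi)$. In the second case, $\mathbb B(\pi(1),3\vartheta)$ meets $Y_{o_*}$ and no other region, and Lemma 3 gives $v*o_*\in U_{6\vartheta}(\pi)$. In both cases, the word lies in $U_\delta(\pi)$.

At all nearby points of $E$, the time component is below $h'$ and the ellipsoid (10) lies in $\Xi$. The same input and the same $w$ therefore serve these points. Since $E$ is closed, it has a locally finite cover by compact sets $E_\ell$, each served by one input and one word.

*The hybrid controller.* Enumerate all selected inputs as $u_1,u_2,\dots$, and let $u_0=0$. The controller state is $(i,w,\tau,x,m,q_1,q_2)$, with $i$ a nonnegative integer, $w\in\Omega$ coded as an integer, and $\tau\in[0,1]$. It starts with any fixed $w$ and all other components zero. The input is $u_i(\tau)$. Flow is allowed if $i=0$ and $q_1\le\alpha$. It is also allowed if $i\ge1$, with $q_1,q_2$ frozen. There are two kinds of jumps.

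- If $i=0$, $q_1=\alpha$ and $(\tau,q_2,m)\in E_\ell$, load the input index and the word assigned to $E_\ell$.
- If $i\ge1$, $\tau=1$ and $\hat x$ lies in a ball of the cover of $X$, load the input for that ball and the first letter of $w$. Delete that letter and reset $\tau,x,m$.

Where sets overlap, all choices are allowed. Local finiteness makes the jump set closed and the jump map locally bounded with closed graph. The flow map and $\kappa$ are continuous, and no jump lands in the jump set. The controller is thus admissible.

By (11), the first jump is available when listening ends. By induction, $|y(k)|\ge R+2$ for all integers $k\ge1$, so every later jump is available too. Flows have no finite escape times, so maximal solutions exist for all $t$. Every curve within $\varepsilon/2$ of $y$ has word $v*w\in L$ for some $v\in U_\delta(\pi)$. For $k\ge2$ we have $\xi(k)\in\mathbb B(\xi_*,1)$, so only a fixed finite set of inputs is used from then on. This proves (iii).

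For Remark 1, a bound on $\xi(0)$ ensures $|\hat y(t)-\hat y(0)|\le\vartheta/2$ on $[0,h]$ when $\alpha$ and $\varepsilon$ are small. Add this closed condition to (11), and use the constant $\hat\pi=\hat y(0)$ in place of the polynomial in (12). □

**Proof of Proposition 3.** We use condition (ii) of Proposition 2.

*The case $\nu=p$.* For small $\delta$, each $U_\delta(\pi)$ is contained in a set consisting of the empty word and one letter $o$. Each such set occurs, at a boundary point of $Y_o$. So (ii) asks, for each $o$, for a reduced $w$ with $w\in L$ and $o*w\in L$. This is nonemptiness of a product BA of polynomial size.

*Membership in PSPACE.* Let $\delta$ be smaller than $g/3$ and than every radius. Let $Y_o^\pm$ be the open ball $Y_o$ with its radius changed by $\pm\delta$. Form the word of $\pi$ with respect to the sets $Y_o^+$. Mark a position if $\pi$ meets $Y_o^-$ during the corresponding visit. This *marked word* has length at most $\nu|O|$, since $\pi$ has degree less than $\nu$.

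The set $U_\delta(\pi)$ consists exactly of the reductions of the subsequences that retain all marked positions. Indeed, a curve within $\delta$ of $\pi$ can be in $Y_o$ only when $\pi$ is in $Y_o^+$, and must be in $Y_o$ when $\pi$ is in $Y_o^-$. Conversely, an unmarked position is omitted by pushing $\pi$ radially out of $Y_o$ during that visit. Any position is retained by a short bump into $Y_o$. Both changes have size at most $\delta$ and meet no other region.

There are finitely many marked words, and $U_\delta(\pi)$ is monotone in $\delta$. Hence (ii) fails exactly when some marked word occurs for arbitrarily small $\delta$ and its set $U$ has no common continuation. We enumerate the marked words and test both properties.

The first property is a sentence over the reals of polynomial size, with quantifier pattern $\forall\exists\forall$. It states that for every $\delta_0>0$ there are $\delta\in(0,\delta_0)$, a polynomial $\pi\in\mathcal P$, and a partition of $[0,1]$ into one interval per position, such that:

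- each interval contains a time witnessing its letter and, if marked, its mark;
- at every time in that interval, $\pi$ avoids the other enlarged balls, and also $Y_o^-$ if the position is unmarked.

For the empty word, it states that $\pi$ avoids all enlarged balls. Sentences over the reals with a fixed number of quantifier blocks are decidable in polynomial parallel time, hence in polynomial space [12, Thm. 1.1].

For the second property, $U$ has a common continuation exactly when there are $o\in O$ and $T\subset S$ such that:

- each $v*o$ with $v\in U$ leads from an initial state to some state of $T$;
- some reduced word $ow'$ has $w'$ accepted from every state of $T$.

The first condition is checked by enumeration. The second is nonemptiness of a product of at most $|S|+1$ Büchi automata, which can be explored in polynomial space.

*Hardness for $\nu>p$.* A propositional planning instance has Boolean variables $x_1,\dots,x_N$, an initial assignment, a goal and a set of actions. The goal, and the precondition and effect of each action, are partial assignments. A plan is a sequence of applicable actions leading from the initial assignment to the goal. Deciding whether one exists is PSPACE-complete [13].

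The letters are the actions, a letter $\#$, and letters $b_1,\dots,b_N$. The precondition of $\#$ is the goal, and its effect is the initial assignment. The $b_i$ have neither preconditions nor effects. Let $P_i^\beta$ and $E_i^\beta$ be the disjunctions of the letters that, respectively, require and set $x_i=\beta$. Define
$$\varphi:=\square\lozenge\#\ \wedge\ \bigwedge_{i=1}^N(b_i\Rightarrow\lozenge\psi_i),\qquad
\psi_i:=\bigwedge_{\beta\in\{0,1\}}\square\Big(E_i^\beta\Rightarrow\bigcirc\neg\big((\neg E_i^{1-\beta})\,\mathsf U\,P_i^{1-\beta}\big)\Big).\tag{13}$$
Thus $\#$ must recur. If the first letter is $b_i$, then eventually every precondition on $x_i$ must agree with the value most recently set.

An equivalent BA has an initial state and $N+1$ branches, selected by the first letter. Branch $i$ has a waiting state that loops on all letters and may be left on $\#$. The branch then tracks $x_i$ and checks the preconditions on it. For this it uses two value states and one accepting state, which is entered on $\#$ and represents the initial value. A branch that checks nothing handles first letters other than the $b_i$. There are $4N+5$ states in all.

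Choose a rational $a\in W_1$ with $|a|\ge1$. Center the unit ball $Y_{b_i}$ at $3ia$, and the remaining unit balls at $-3a,-6a,\dots$.

If $a_1\cdots a_k$ is a plan, the reduced word $(b_1\#\,b_1a_1\cdots b_1a_k)^\omega$ satisfies $\square\lozenge\#$ and every $\lozenge\psi_i$. These properties ignore finite prefixes, so this word is a common continuation of all finite words. Hence $\varphi$ is globally realizable.

Conversely, take a unit vector $e\perp a$ and let
$$\pi(s):=e+3(N+1)s\,a.\tag{14}$$
This curve belongs to $\mathcal P$, meets no region, and is tangent to every $Y_{b_i}$. So, for each $\delta>0$, $U_\delta(\pi)$ contains all the one-letter words $b_i$. A common continuation must satisfy $\square\lozenge\#$ and every $\lozenge\psi_i$. The actions between two sufficiently late successive occurrences of $\#$ then form a plan. □

**Proof of Proposition 4.** Use the preceding construction, without requiring $a$ to be rational, for a binary counter. Action $k\in\{1,\dots,N\}$ requires $x_1=\dots=x_{k-1}=1$ and $x_k=0$, and flips these $k$ bits. Initially all bits are zero, and the goal sets all of them to one. The only plan has $2^N-1$ actions, so (13) is globally realizable. Its size is $O(N^2)$.

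Given a controller with positive margin, apply the proof that (i) implies (ii) to the curve (14). The common continuation (9) shares a tail with the word of an unperturbed solution. Successive occurrences of $\#$ in that word are therefore eventually at least $2^N$ positions apart. Accepting states are entered only on $\#$. □

**Proof of Lemma 2.** A finite word with the factor $o_2o_1$ has no continuation satisfying (8). All other finite reduced words have the continuation $(o_3o_1o_2)^\omega$. So realizability fails exactly when, for each $\delta>0$, some curve within $\delta$ of a segment passes from $Y_{o_2}$ to $Y_{o_1}$ without meeting $Y_{o_3}$.

In that case, the corresponding subsegments have a limit point as $\delta\to0$. It is a segment from $\overline{Y_{o_2}}$ to $\overline{Y_{o_1}}$ that misses the open set $Y_{o_3}$. Conversely, such a segment gives the required curves after small changes near its endpoints. □

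**Proof of Proposition 5.** Use the instances (13) with $a=(1,0)$ and $e=(0,-1)$, and let $\ell:=3(N+1)$. If a plan exists, the controller already obtained also works with zero margin.

Conversely, let an admissible controller enforce $\varphi$ from $\mathbb R^2$ with positive tolerance. In Lemma 1, take $R_0y=(y,0)$. Then, for the curve (14), the state $\Lambda_h\pi$ has position $e$ and velocity $\ell a/h$. By Proposition 1 and (7), an unperturbed maximal solution from this state satisfies
$$y(hs)=\big(\ell s+O(h),\ -1+O(h^2)\big),\qquad s\in[0,1].$$

Let $\chi$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Set
$$s_i:=(3i-\tfrac32)/\ell,\qquad f_i(t):=\big(0,\ \beta\chi(t)(t-hs_i)\big).$$
With $n=-f_i$ and $d=\ddot f_i+\dot f_i$, the curve $y+f_i$ is the output of a solution with the same controller trajectory. These perturbations are within tolerance for a small $\beta>0$ independent of $h$.

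At time $hs$, the second coordinate of $y+f_i$ is $-1+\beta h(s-s_i)+O(h^2)$. For small $h$:

- while $\ell s\le3i-\frac74$, the curve lies below all the balls;
- while $3i-\frac74\le\ell s\le3i$, its first coordinate excludes every ball except $Y_{b_i}$;
- at $\ell s=3i$, its squared distance from the center of $Y_{b_i}$ is $1-3\beta h/\ell+O(h^2)<1$.

So its word begins with $b_i$ and shares a tail with $\mathrm{wd}(y)$. This holds for every $i$, so $\mathrm{wd}(y)$ satisfies $\square\lozenge\#$ and every $\lozenge\psi_i$. Both claims now follow as in the proofs of Propositions 3 and 4. □
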